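\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{thmtools, thm-restate}

\declaretheorem[name=Theorem]{thm}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{observation}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\title{A Shorter Count of the Houses\\ Used by Pareto Optimal Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the house allocation problem, each of $m$ applicants ranks a finite set of houses without ties. A house is \emph{reachable} if it occurs in some Pareto optimal matching. Asinowski, Keszegh and Miltzow proved that the set $E^*$ of reachable houses satisfies
\[ |E^*| \le \sum_{i=1}^{m}\left\lfloor \frac{m}{i}\right\rfloor . \]
We give a shorter proof of this bound, floors included. It keeps their idea of removing one matching at a time, and replaces their analysis of positions in the preference matrix by a single comparison of two houses.

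For the slightly weaker bound without floors we give a second proof, by a different method: the simultaneous eating process finishes every reachable house by time $1+\frac12+\dots+\frac1m$. As a consequence, a superset of $E^*$ with at most $m(\ln m+1)$ houses can be computed in polynomial time.
\end{abstract}

\section{Introduction}

\subsection{Definitions}

Several people are looking for houses, and their wishes conflict. We ask how many different houses can occur in allocations that no group of them can improve. Our terminology follows~\cite{AKM}.

Let $A$ be a set of $m\ge 1$ \emph{applicants} and $B$ a set of $n\ge m$ \emph{houses}. Every applicant orders $B$ strictly. We write these orders as the rows of an $m\times n$ \emph{preference matrix} $M$, with better houses further to the left. Accordingly, applicants are also called \emph{rows} and houses are also called \emph{elements}.

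A \emph{matching} is an injection $\tau\colon A\to B$. We say that row $a$ \emph{receives} $\tau(a)$, and that $\tau$ \emph{selects} the elements of its image $s(\tau)$. A non-empty set of rows is a \emph{blocking coalition} of $\tau$ if some matching gives each of these rows a better element and agrees with $\tau$ on all other rows. A matching without a blocking coalition is a \emph{Pareto optimal matching} (POM). An element selected by some POM is \emph{reachable}, and $E^*$ denotes the set of these elements.

\begin{example}\label{ex:four}
The following instance, with $m=4$, comes from a construction of Henze, Jaume and Keszegh~\cite{HJK}:
\[
M=\left(\begin{array}{cccc}
1&3&5&\cdots\\
2&3&6&\cdots\\
1&4&7&\cdots\\
2&4&8&\cdots
\end{array}\right).
\]
Listed row by row, four of its POMs are
\[
\tau_1=(5,3,1,2),\quad \tau_2=(1,2,7,4),\quad
\tau_3=(3,6,1,2),\quad \tau_4=(1,2,4,8).
\]
Thus all eight displayed elements are reachable.
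\end{example}

\subsection{Results}

\subsubsection{Counting reachable elements}

In Section~\ref{sec:count} we prove the main theorem of~\cite{AKM}.

\begin{restatable}{thm}{thmCount}\label{thm:count}
For every preference matrix with $m$ rows,
\[ |E^*|\le \sum_{i=1}^{m}\lfloor m/i\rfloor \le m(\ln m+1). \]
\end{restatable}

The proof rests on one fact: in any set of POMs, the elements selected only once are received by different rows. In Section~\ref{sec:multi} the same argument gives the version for multi-matchings, whose proof is left to the reader in~\cite{AKM}.

\subsubsection{Locating reachable elements}

Section~\ref{sec:eat} explains the harmonic sum in another way. Regard every element as one unit of food. In the \emph{eating process}, all rows start at time $0$, and each row eats at speed $1$ from its leftmost unfinished element, as long as there is one. Put $h_m=1+\frac12+\dots+\frac1m$.

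\begin{restatable}{thm}{thmEat}\label{thm:eat}
For every preference matrix with $m$ rows, the eating process finishes all reachable elements by time $h_m$. In particular, $|E^*|\le mh_m$.
\end{restatable}

The proof follows a single POM through the process. It involves no set of POMs and no pigeonhole argument. It does not give the floors, so its bound exceeds the sum in Theorem~\ref{thm:count}, though by less than $m$. In return, it tells us where the reachable elements lie.

\begin{restatable}{corollary}{corCompute}\label{cor:compute}
Given a preference matrix with $m$ rows, one can compute in polynomial time a set of at most $m(\ln m+1)$ elements that contains $E^*$.
\end{restatable}

In contrast, deciding whether a given element belongs to $E^*$ is NP-complete~\cite{SS,AKM}.

\subsection{Motivation and related work}

The question arose in the study of partial-matching Voronoi diagrams~\cite{HJK}. That paper constructs instances with $(m/2)\log_2(4m)$ reachable elements when $m$ is a power of two, so Theorem~\ref{thm:count} has the right order of magnitude. The geometric application in~\cite{BHJ} uses the bound $m(\ln m+1)$, which either of our proofs supplies.

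The closest earlier work is the proof by Asinowski, Keszegh and Miltzow~\cite{AKM}, the only earlier proof of Theorem~\ref{thm:count} that we know. They bound the number of elements selected by $k$ POMs, by induction on $k$. In the inductive step they take the rightmost selected position of each row, retain those positions that only one POM selects, and find a POM with few retained positions. A case distinction then shows that its other elements survive its removal.

Removing a cheap POM at each step is their idea, and Section~\ref{sec:count} keeps it. The notion of an element selected only once also appears in their proof. Our simplification is to count these elements directly. This makes the rightmost positions, the auxiliary sets derived from them and the case distinction unnecessary.

Elements covered only once were also studied by Brian and Larson, for arbitrary set systems. They show that if every subfamily covers at most $m$ points exactly once, then the union has at most $mh_m$ points~\cite[Theorem~3.7]{BL}. Their proof averages over subfamilies and evaluates binomial sums. We do not use their result.

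The eating process is due to Bogomolnaia and Moulin~\cite{BM}, who stop it at time $1$ to obtain a random assignment. Garg, Tao and V\'egh~\cite{GTV} prove a logarithmic bound for a different aspect of it, the loss of efficiency under cardinal utilities. Our time estimate is a deterministic form of the classical coupon collector computation. We are not aware of an earlier use of the process to bound $E^*$.

\subsection{Preliminaries}

We need just one consequence of Pareto optimality. It is standard and is also used in~\cite{AKM}.

\begin{observation}\label{obs}
For each row $a$, a POM $\tau$ selects all elements that $a$ prefers to $\tau(a)$.
\end{observation}

\begin{proof}
If one of them were free, $a$ could move to it, and $\{a\}$ would be a blocking coalition.
\end{proof}

In particular, a POM stays within the first $m$ columns. Hence it makes no difference that~\cite{AKM} states Theorem~\ref{thm:count} for the $m\times m$ matrix formed by these columns.

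\section{Counting reachable elements}\label{sec:count}

\thmCount*

\begin{proof}
In a set of POMs, call an element \emph{private} if exactly one member selects it. No row $a$ receives two different private elements: if $\tau$ and $\sigma$ are members and $a$ prefers $\tau(a)$ to $\sigma(a)$, then $\sigma$ also selects $\tau(a)$, by Observation~\ref{obs}. So every set of POMs has at most $m$ private elements.

Start with the set of all POMs and delete its members one by one, always choosing a member with the fewest currently private elements. When $i$ members remain, the chosen one has at most $\lfloor m/i\rfloor$ private elements, hence none if $i>m$. Every reachable element is counted in this way, namely when the last POM selecting it is deleted. Therefore
\[
|E^*|\le\sum_{i=1}^{m}\lfloor m/i\rfloor
\le m\Bigl(1+\int_1^m\frac{dx}{x}\Bigr)=m(\ln m+1). \qedhere
\]
\end{proof}

Starting instead from any $k$ POMs shows that together they select at most $\sum_{i=1}^{k}\lfloor m/i\rfloor$ elements, which is the refinement proved in~\cite{AKM}. For the four POMs of Example~\ref{ex:four}, deleting $\tau_4,\tau_3,\tau_2,\tau_1$ in this order counts the sets
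\[ \{8\},\qquad \{6\},\qquad \{4,7\},\qquad \{1,2,3,5\}, \]
so every term of the sum is attained.

\section{Locating reachable elements}\label{sec:eat}

In the eating process a row moves only when its current element is finished. Thus there are finitely many moves, and all amounts change linearly between them. In Example~\ref{ex:four}, the elements $1,2$ are finished at time $\frac12$, the elements $3,4$ at time $1$, and the elements $5,6,7,8$ at time $2$, just before $h_4=\frac{25}{12}$.

\thmEat*

\begin{proof}
Fix a POM $\tau$, and let $x$ be the amount of food remaining in $s(\tau)$. Initially $x=m$. While $\tau(a)$ is unfinished, row $a$ eats $\tau(a)$ or an element it prefers, so by Observation~\ref{obs} it eats from $s(\tau)$.

Let $1\le i\le m$. As long as $x>i-1$, at least $i$ elements of $s(\tau)$ are unfinished, and hence at least $i$ rows eat from $s(\tau)$. So $x$ falls from $i$ to $i-1$ in time at most $1/i$, and it reaches $0$ by time $h_m$.

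The process does not depend on $\tau$, so all of $E^*$ is finished by then. In that time the $m$ rows eat at most $mh_m$ units.
\end{proof}

\corCompute*

\begin{proof}
Output the elements finished by time $h_m$. They include $E^*$ by Theorem~\ref{thm:eat}, and there are at most $mh_m\le m(\ln m+1)$ of them.

To find them, step from one finishing time to the next. Suppose that $c$ rows are currently eating an element, having started on it at times $t_1,\dots,t_c$. Unless another row joins them, they finish it at time $(1+t_1+\dots+t_c)/c$. The smallest such value is the next finishing time. Each $t_j$ is $0$ or an earlier finishing time, so a step multiplies the common denominator of the finishing times by at most $m$. There are at most $mh_m+1$ steps, and therefore all numbers have polynomially many bits.
\end{proof}

The floors cannot be recovered just by counting finished elements. If five rows are identical and $n\ge 11$, then $\lfloor 5h_5\rfloor=11$ elements are finished by time $h_5$, whereas $\sum_{i=1}^5\lfloor 5/i\rfloor=10$.

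\section{Multi-matchings and miscellany}\label{sec:multi}

Suppose that each row $a$ demands $\ell_a\ge1$ elements, and put $\ell=\sum_{a}\ell_a$. A \emph{multi-matching} $\tau$ gives the rows pairwise disjoint sets $\tau(a)\subseteq B$ with $|\tau(a)|=\ell_a$. In a Pareto optimal multi-matching, as defined in~\cite{AKM}, no row can exchange one of its elements for a better unselected one. This is the only property we need.

\begin{thm}\label{thm:multi}
Consider $k$ multi-matchings, in none of which a row can exchange one of its elements for a better unselected one. Together they select at most
\[ \sum_{i=1}^{\min(k,m)}\lfloor \ell/i\rfloor \]
elements.
\end{thm}

\begin{proof}
Take any subset of the multi-matchings and define private elements as before. Suppose that a row $a$ receives private elements $b\in\tau(a)$ and $b'\in\sigma(a)$ from different members $\tau$ and $\sigma$. Then $b\ne b'$, and by symmetry we may assume that $a$ prefers $b$. By hypothesis $\sigma$ also selects $b$, a contradiction.

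So all private elements received by one row come from the same member. Hence there are at most $\ell$ private elements, and at most $m$ members have any. Now delete members as in Section~\ref{sec:count}. When $i$ members remain, the chosen one has at most $\lfloor\ell/i\rfloor$ private elements, and none if $i>m$. Summing over $i\le k$ gives the bound.
\end{proof}

Finally, the second paragraph of the proof of Theorem~\ref{thm:count} uses nothing about matchings. It applies to every finite set system in which each subfamily covers at most $m$ points exactly once. It therefore also proves the bound of Brian and Larson~\cite{BL} for such systems, with $\sum_{i=1}^m\lfloor m/i\rfloor$ in place of $mh_m$.

\end{document}
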